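# Single-Node Landmarks for Shortest Path Distance Approximations in Random Graphs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Landmark-based embeddings estimate the distance between two nodes from their distances to sampled reference sets. Le, Ruiz, and Dhara [2025] showed that on sparse supercritical Erdős–Rényi graphs these estimates achieve distortion $1\pm\varepsilon$ in lower dimension than the worst-case guarantees require. We give a short, elementary proof of both of their distortion theorems. It uses no branching processes and no prior result on typical distances. It also gives a stronger statement: for every $\varsigma>0$, both guarantees hold with $n^{1-\varepsilon+\varsigma}$ landmark sets of one node each.

## 1 Introduction

### 1.1 Motivations

A node can be represented by its distances to a collection of landmark sets. The triangle inequality then turns the representations of two nodes into a lower and an upper bound on their distance. The basic question is how many sets are needed for these bounds to be accurate.

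Le, Ruiz, and Dhara [2025, Theorems 4.1 and 4.2] gave sufficient dimensions for a random pair of nodes in a sparse Erdős–Rényi (ER) graph. Their proof has four stages:

1. Couple small neighborhoods to a branching process.
2. Extend the growth estimate to larger radii.
3. Estimate the intersections of two neighborhoods, shell by shell.
4. Sum hitting probabilities over landmark sets of many sizes.

It also imports a limit theorem for branching processes, a bound on the second largest component, and the typical distance theorem. We show that these three results can be dispensed with and that two short lemmas carry the whole argument.

### 1.2 Our Contributions

**Theoretical Contributions.** We prove both distortion theorems for their full range of parameters, using only $R\ge n^{1-\varepsilon+\varsigma}$ single-node landmarks. The original lower bound theorem, with landmark sets of size up to $n^\theta$, asks for $R=\Omega(n^{1-\varepsilon/2-\min\{\varepsilon/2,\theta\}+\varsigma})$. Our exponent is the same when $\theta\ge\varepsilon/2$ and smaller when $\theta<\varepsilon/2$.

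**Methodological Contributions.** Three observations shorten the proof.

1. Neighborhood sizes are the iterates of one random function with binomial marginals. A single Chernoff estimate therefore replaces the first two stages above.
2. If the edges at the landmarks are exposed last, each landmark independently attaches to two given neighborhoods. This replaces the intersection estimate and also bounds the typical distance.
3. The landmark nearest to the first node is chosen without reference to the second node, so it is far from the second node. This gives the lower bound without large landmark sets.

### 1.3 Related Works

Worst-case guarantees for landmark embeddings come from Bourgain [1985], Matoušek [1996], and Das Sarma et al. [2010]. Kleinberg, Slivkins, and Wexler [2009] studied triangle inequality estimates from random single-node landmarks in other classes of metrics.

The closest work is Le, Ruiz, and Dhara [2025]. Their extension to inhomogeneous random graphs [2026] keeps the same exponents and the same plan of branching approximation, neighborhood growth, and neighborhood intersection. Earlier, Kim and Baek [2024] used a continuum approximation to estimate the mean shortest detour through random landmarks. They found that $n^{1-\varepsilon}$ landmarks give a factor $1+\varepsilon$ in ER graphs, which anticipates the single-node form of the upper bound. Borassi, Crescenzi, and Trevisan [2017] analyzed other distance algorithms through neighborhood growth and birthday-type estimates.

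Our tools are classical. The binomial description of graph exploration appears in Scalia-Tomba [1985] and Karp [1990]. Janson et al. [2012, Sections 2 and 10] recover generation sizes from it in bootstrap percolation, and our first observation is this device. Exposing reserved edges or nodes last is known as sprinkling; see, for example, Bollobás and Riordan [2015] and Bucić and Montgomery [2022]. The neighborhood and typical distance estimates proved below are known in substance [Chung and Lu, 2001; van der Hofstad, 2024]. Our contribution is the short route from these tools to the distortion theorems, together with the improved exponent.

**Notation.** We write $d$ for graph distance, $\mathcal C(v)$ for the component of $v$, and $u_1\leftrightarrow u_2$ when $u_2\in\mathcal C(u_1)$. For real $k\ge0$, let $N_k(v)=\{x:d(v,x)\le k\}$. A superscript $H$ means that the object is computed in the subgraph $H$. Limits are taken as $n\to\infty$, and *w.h.p.* means with probability tending to one.

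## 2 Shortest Path Estimates and Landmark-Based Embeddings

The algorithm analyzed by Le, Ruiz, and Dhara [2025] makes $R$ independent runs. Each run samples landmark sets $S_0,\dots,S_r$ uniformly at random, with $|S_0|=1$. For each sampled set $S$, a node $u$ stores the distance $d(u,S)$ and a nearest node $\sigma_u(S)\in S$. The embedding dimension is $D=R(r+1)$, and the two estimates are

$$
\underline d(u_1,u_2)=\max_S\,|d(u_1,S)-d(u_2,S)|,
$$

$$
\bar d(u_1,u_2)=\min\{d(u_1,S)+d(u_2,S'):\sigma_{u_1}(S)=\sigma_{u_2}(S')\}.
$$

We consider pairs with $u_1\leftrightarrow u_2$ and ignore sets that miss their component. An empty maximum is $0$ and an empty minimum is $\infty$.

Let $w_1,\dots,w_R$ be the nodes drawn as $S_0$ in the $R$ runs. From now on, *landmark* means one of these nodes. For every landmark $w\in\mathcal C(u_1)$, the definitions and the triangle inequality give

$$
d(u_2,w)-d(u_1,w)\le\underline d(u_1,u_2)\le d(u_1,u_2)\le\bar d(u_1,u_2)\le d(u_1,w)+d(u_2,w).\tag{1}
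$$

We use no other property of the estimates.

## 3 Lower and Upper Bound Distortions on Sparse Erdős–Rényi Graphs

Fix $\lambda>1$ and put $p=\lambda/n$ and $L=\log_\lambda n$. Let $G$ be the graph on $n$ nodes in which each pair is an edge independently with probability $p$. The nodes $u_1,u_2,w_1,\dots,w_R$ are uniform, mutually independent, and independent of $G$.

### 3.1 Main Results on Distortions

**Theorem 3.1 (Lower Bound Distortion).** *Fix $\varepsilon\in(0,1)$ and $\varsigma>0$, and let $R\ge n^{1-\varepsilon+\varsigma}$. Let $r\ge0$ and the sizes of $S_1,\dots,S_r$ be arbitrary. Conditionally on $u_1\leftrightarrow u_2$, w.h.p.*

$$(1-\varepsilon)\,d(u_1,u_2)\le\underline d(u_1,u_2)\le d(u_1,u_2).$$

**Theorem 3.2 (Upper Bound Distortion).** *Under the same assumptions, conditionally on $u_1\leftrightarrow u_2$, w.h.p.*

$$d(u_1,u_2)\le\bar d(u_1,u_2)\le(1+\varepsilon)\,d(u_1,u_2).$$

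Theorems 4.1 and 4.2 of Le, Ruiz, and Dhara [2025] assert these conclusions for $|S_j|=M^j$, with an integer $M>1$ and $r=\lfloor\theta\log n/\log M\rfloor$. Their respective assumptions are

$$
\theta\in(0,\varepsilon),\qquad R=\Omega\big(Mn^{1-\frac\varepsilon2-\min\{\frac\varepsilon2,\theta\}+\varsigma}\big),
$$

$$
\theta\in\big(0,\tfrac{1-\varepsilon}2\big),\qquad R=\Omega\big(\tfrac{\log M}{\theta\log n}\,n^{1-\varepsilon+\varsigma}\big).
$$

In both cases $R\ge n^{1-\varepsilon+\varsigma/2}$ for large $n$. Both results therefore follow from ours with $\varsigma/2$ in place of $\varsigma$.

The conditioning on $u_1\leftrightarrow u_2$ is implicit in the original statements and explicit in their proofs (Appendices A.4 and A.5 there). It is necessary for the lower bound. With probability tending to $e^{-2\lambda}$, the nodes $u_1,u_2$ are distinct and isolated. If only $o(n)$ nodes are sampled in total, w.h.p. neither of them is sampled, so their embeddings coincide although their distance is infinite.

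### 3.2 Idea of Proofs and Supporting Results

The first lemma says that a neighborhood of radius $aL$ has about $n^a$ nodes, unless its component is very small. It allows a few nodes to be deleted, because we will set the landmarks aside.

**Lemma 3.3.** *Fix $0<a<b<1$. Let $H$ be obtained from $G$ by deleting a deterministic set of at most $n/\log n$ nodes. The following hold uniformly in that set.*

1. *W.h.p., $|N^H_{aL}(v)|\le n^b$ for all nodes $v$ of $H$ simultaneously.*
2. *For each given node $v$ of $H$, $\ \mathbb P\big(|\mathcal C^H(v)|\ge\sqrt L,\ |N^H_{bL}(v)|<n^a\big)\to0$.*

*Proof.* See Appendix A.1. ∎

A new node has neighbors in two disjoint sets of sizes $n^{\alpha_1}$ and $n^{\alpha_2}$ with probability of order $n^{\alpha_1+\alpha_2-2}$. This explains the condition in the second lemma.

**Lemma 3.4.** *Fix $\alpha_1,\alpha_2,\gamma\in(0,1)$ with $\alpha_1+\alpha_2+\gamma>2$, and let $R\ge n^\gamma$. Conditionally on $u_1\leftrightarrow u_2$, w.h.p. some landmark $w$ satisfies*

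$$d(u_1,w)\le\alpha_1L\qquad\text{and}\qquad d(u_2,w)\le\alpha_2L.$$

*Proof.* See Appendix A.2. ∎

The two lemmas immediately give the distance estimates we need.

**Proposition 3.5.** *Fix $\delta\in(0,1)$, and let $x$ be any node determined by $(G,u_1,w_1,\dots,w_R)$. Conditionally on $u_1\leftrightarrow u_2$, w.h.p.*

$$d(x,u_2)\ge(1-\delta)L\qquad\text{and}\qquad d(u_1,u_2)\le(1+\delta)L.$$

*Proof.* See Appendix A.3. ∎

In particular, $d(u_1,u_2)$ is close to $L$. The landmark nearest to $u_1$ lies within $\varepsilon L$ of $u_1$ and at distance at least about $L$ from $u_2$, which gives the lower bound. Another landmark lies within $(1+\varepsilon)L/2$ of both nodes, which gives the upper bound. Appendices A.4 and A.5 supply the constants.

## 4 Conclusion

On sparse ER graphs, both distortion guarantees follow from one concentration estimate for breadth-first search and one exposure of the edges at the landmarks. Landmark sets with more than one node are not needed for either guarantee.

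**Limitations and Future Work.** Like the original theorems, ours concern a random connected pair rather than all pairs at once. We do not claim that the exponent $1-\varepsilon$ is optimal. The recursion behind Lemma 3.3 uses the equality of all edge probabilities, so the inhomogeneous setting of Le, Ruiz, and Dhara [2026] would need a different growth argument.

## Appendix A: Proofs

We quote two textbook facts.

- **Chernoff's bound** [Janson, Łuczak, and Ruciński, 2000, Corollary 2.3]. If $X$ is binomial and $0<\eta<1$, then $\mathbb P(|X-\mathbb EX|\ge\eta\,\mathbb EX)\le2e^{-\eta^2\mathbb EX/3}$.
- **Existence of a giant component** [van der Hofstad, 2017, Theorem 4.8]. For $\lambda>1$ there is $\zeta>0$ such that w.h.p. $G$ has a component with at least $\zeta n$ nodes.

The second fact serves only to show that $\mathbb P(u_1\leftrightarrow u_2)\ge\zeta^2-o(1)$. Hence an event $\mathcal A$ holds w.h.p. conditionally on $u_1\leftrightarrow u_2$ as soon as $\mathbb P(\{u_1\leftrightarrow u_2\}\setminus\mathcal A)\to0$. We work with this unconditional form, so that the edges remain independent.

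### A.1 Proof of Lemma 3.3

Let $n'=(1-o(1))n$ be the number of nodes of $H$. Fix a node $v$, and put $z_k=|N^H_k(v)|$ for integers $k\ge0$.

Run breadth-first search in $H$, with $v$ as the first discovered node. Step $t$ processes the $t$-th discovered node by testing it for an edge to each undiscovered node $x$. No pair is tested twice. We may therefore take independent Bernoulli$(p)$ variables $(\xi_{t,x})_{t\ge1,\,x\ne v}$ and let $\xi_{t,x}$ answer the test of $x$ at step $t$. For every $t\ge1$, even if the search has already ended, define

$$
F(t)=1+\big|\{x\ne v:\xi_{s,x}=1\text{ for some }s\le t\}\big|\ \sim\ 1+\mathrm{Bin}\big(n'-1,\,1-(1-p)^t\big).
$$

The function $F$ is nondecreasing. For $t\le|\mathcal C^H(v)|$, it counts the nodes discovered after $t$ steps. The first $z_k$ steps process exactly $N^H_k(v)$, after which the discovered set is $N^H_{k+1}(v)$. Therefore

$$
z_0=1,\qquad z_{k+1}=F(z_k).\tag{2}
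$$

Since $a<b$, we can choose $1<\mu<\lambda<\nu$ with $\nu^a<\lambda^b$ and $\mu^b>\lambda^a$. For an integer $K=K(n)\to\infty$, let

$$
\mathcal E_K=\{\mu t\le F(t)\le\nu t\ \text{ for all integers }t\in[K,n^b]\}.
$$

Uniformly over this range, $pt\to0$ and so $\mathbb EF(t)=(\lambda+o(1))t$. Chernoff's bound gives a constant $c>0$ such that, for large $n$,

$$
\mathbb P(\mathcal E_K\text{ fails})\le\sum_{t\ge K}2e^{-ct}=O(e^{-cK}).\tag{3}
$$

*Part 1.* Take $K=\lceil L^2\rceil$, so that $K\nu^{aL}\le\lambda^{bL}=n^b$ for large $n$. On $\mathcal E_K$, (2) and the monotonicity of $F$ give $z_{k+1}\le\nu\max\{K,z_k\}$ whenever $z_k\le n^b$. By induction, $z_k\le K\nu^k\le n^b$ for all $k\le aL$. The failure probability in (3) is $o(1/n)$, so a union bound over $v$ proves the claim.

*Part 2.* Take $K=\lceil\sqrt L\rceil$, so that $\mathcal E_K$ holds w.h.p. by (3). If $|\mathcal C^H(v)|\ge\sqrt L$, then $z_K\ge K$, because neighborhoods grow strictly until they fill the component. On $\mathcal E_K$, each further iteration of (2) multiplies $z_k$ by at least $\mu$ until it exceeds $n^b$. Since $K=o(L)$ and $\mu^b>\lambda^a$, for large $n$ we obtain

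$$
z_{\lfloor bL\rfloor}\ge\min\{n^b,\ \mu^{bL-K-1}\}\ge n^a.\qquad∎
$$

### A.2 Proof of Lemma 3.4

Discarding landmarks if necessary, assume $R=\lceil n^\gamma\rceil$. Put $W=\{w_1,\dots,w_R\}$ and $H=G-W$. Choose $0<a_i<b_i<\alpha_i$ with $a_1+a_2+\gamma>2$. Let $\mathcal B$ be the event that

$$
|W|\ge R/2,\qquad u_1,u_2\notin W,\qquad|N^H_{b_iL}(u_i)|\ge n^{a_i}\quad(i=1,2).
$$

*Removing the landmarks.* We first show that $\mathbb P(\{u_1\leftrightarrow u_2\}\setminus\mathcal B)\to0$. Each landmark repeats an earlier one with probability at most $R/n=o(1)$. By Markov's inequality, $|W|\ge R/2$ w.h.p.

Let $K=\lceil\sqrt L\rceil$. Since $u_2$ is uniform and independent of $(G,u_1)$,

$$
\mathbb P(u_1\leftrightarrow u_2,\ |\mathcal C(u_1)|<K)\le K/n=o(1).
$$

When $u_1,u_2$ share a component with at least $K$ nodes, choose for each $i$ a connected set of $K$ nodes containing $u_i$, without looking at $W$. The probability that $W$ meets either set is at most $2KR/n=o(1)$. So, outside an event of probability $o(1)$, $u_1\leftrightarrow u_2$ implies that both nodes lie in components of $H$ with at least $K$ nodes.

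Finally, $G$ is independent of $(W,u_1,u_2)$. Given this triple, Lemma 3.3(2) applies to each $u_i\notin W$ with exponents $a_i<b_i$. This proves the claim.

*Restoring the landmarks.* Condition on $(W,u_1,u_2,H)$. This determines whether $\mathcal B$ occurs, and the pairs between $W$ and $H$ are still edges independently with probability $p$. On $\mathcal B$, choose disjoint sets

$$
A_i\subseteq N^H_{b_iL}(u_i),\qquad|A_i|=\lfloor n^{a_i}/2\rfloor\quad(i=1,2),
$$

which is possible by choosing the smaller one first. Independently for each $w\in W$, the node $w$ has a neighbor in both sets with probability

$$
q=\big(1-(1-p)^{|A_1|}\big)\big(1-(1-p)^{|A_2|}\big)=\Theta(n^{a_1+a_2-2}).
$$

The probability that no landmark does so is at most $e^{-qR/2}$, which tends to zero because $a_1+a_2+\gamma>2$. Any such landmark satisfies $d(u_i,w)\le b_iL+1\le\alpha_iL$ for $i=1,2$ and large $n$. ∎

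### A.3 Proof of Proposition 3.5

The node $u_2$ is uniform and independent of $(G,x)$. Lemma 3.3(1), with $H=G$, $a=1-\delta$ and $b=1-\delta/2$, therefore gives

$$
\mathbb P\big(d(x,u_2)\le(1-\delta)L\big)=\frac{\mathbb E|N_{(1-\delta)L}(x)|}{n}\le n^{-\delta/2}+o(1)\to0.
$$

For the second inequality, apply Lemma 3.4 with $\alpha_1=\alpha_2=(1+\delta)/2$ and $\gamma=1-\delta/2$ to an auxiliary independent sample of $\lceil n^\gamma\rceil$ uniform nodes. It yields a walk of length at most $(1+\delta)L$ from $u_1$ to $u_2$. ∎

### A.4 Proof of Theorem 3.1

Decreasing $\varsigma$ if necessary, assume $\varsigma<\varepsilon$. Put $\gamma=1-\varepsilon+\varsigma$ and $\delta=\varsigma/4$. The estimates below hold w.h.p. conditionally on $u_1\leftrightarrow u_2$.

Let $x$ be the landmark nearest to $u_1$, with ties broken by index. Apply Lemma 3.4 with $\alpha_1=\varepsilon-2\delta$ and $\alpha_2=1-\delta$, for which $\alpha_1+\alpha_2+\gamma=2+\delta$. It shows in particular that some landmark, and hence $x$, lies within $(\varepsilon-2\delta)L$ of $u_1$. The choice of $x$ does not involve $u_2$, so (1) and Proposition 3.5 give

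$$
\underline d(u_1,u_2)\ge(1-\delta)L-(\varepsilon-2\delta)L\ge(1-\varepsilon)(1+\delta)L\ge(1-\varepsilon)\,d(u_1,u_2).
$$

The inequality $\underline d\le d$ is part of (1). ∎

### A.5 Proof of Theorem 3.2

Take $\varsigma,\gamma,\delta$ as in A.4. Apply Lemma 3.4 with $\alpha_1=\alpha_2=(1+\varepsilon)(1-\delta)/2$, for which $\alpha_1+\alpha_2+\gamma=2+\varsigma-(1+\varepsilon)\delta>2$. By (1) and Proposition 3.5 with $x=u_1$, conditionally on $u_1\leftrightarrow u_2$, w.h.p.

$$
\bar d(u_1,u_2)\le(1+\varepsilon)(1-\delta)L\le(1+\varepsilon)\,d(u_1,u_2).
$$

The inequality $d\le\bar d$ is part of (1). ∎
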